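\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{Randomized Intervention Design from Polylogarithmically Many Rounds in Quadratic Network Games with Bounded Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how many rounds of an unknown quadratic network game a regulator must observe before it can steer $N$ best-responding agents to a target profile. The data-driven proportional-integral protocol of Chen and Monshizadeh needs at least $2N+1$ rounds. We show that the same protocol can be tuned, with probability $1-\delta$, from a single noise-free trajectory of $O(r^2\log(rN)\log(N/\delta))$ rounds. Here $r\ge1$ is a known bound on any one induced $p$-norm of the best-response matrix. The network may be dense and a constant fraction of its modes may be unstable. The regulator uses randomized probes whose amplitudes grow from one probe to the next and are set from crude parameter bounds. Under a strictly feasible budget, the same gains have an explicit local region of attraction. For directed networks, we prove that the number of rounds is worst-case optimal up to logarithmic factors whenever it is below $N$, and that deterministic designs need $\Omega(N)$ rounds for every fixed $r>6$.
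\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a network game, the return on an agent's action depends on what its neighbors do. Quadratic games of this kind describe peer effects and competition among firms \cite{ballester,bramoulle}, and their behavior is largely governed by the spectral radius or an induced norm of the weighted network \cite{ballester,parise}. A regulator who dislikes the equilibrium can move it with taxes and subsidies \cite{galeotti}. The right amounts depend on private costs and on the network, which the regulator rarely knows.

Feedback can substitute for this knowledge, and several adaptive incentive schemes use it \cite{ratliff,maheshwari,shakarami,vasileiou}. Our starting point is the work of Chen and Monshizadeh \cite{source}, who allow the best response dynamics to be unstable. Building on \cite{depersis}, they compute a stabilizing proportional-integral (PI) protocol from $T$ recorded rounds through a linear matrix inequality (LMI) \cite[Thm.~1]{source}. For $N$ agents, the LMI forces a $2N\times(T-1)$ data matrix to have full row rank, so $T\ge 2N+1$. The excitation condition under which they prove feasibility requires $T\ge(N+1)(2N+1)$. Each round is a period of actual play, so these lengths are an obstacle in large networks.

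General results on data-driven stabilization do not remove the obstacle. Without structural knowledge, data that are informative for stabilization contain at least as many samples as there are states \cite{informativity}. Short experiments for this setting are designed in \cite{beyond,shakouri,peregudin}. Fewer samples suffice when the system has a small minimal realization \cite{werner} or few unstable modes \cite{hu}. Logarithmically many samples identify sparse systems that are stable or already stabilized \cite{fattahi}. They also give entrywise estimates of symmetric stochastic systems \cite{vu}, but a fixed entrywise accuracy does not control the spectrum of the error. A network game can be dense, with order $N$ unstable modes. We know of no earlier sublinear guarantee for that case.

In this work, we keep the game and the protocol of \cite{source} and shorten the experiment. For games of bounded coupling strength, $O(\log^2N)$ rounds of one trajectory give globally stabilizing gains with high probability (Theorem~\ref{thm:main}). The strength can be measured in any induced $p$-norm. For undirected games of complements or substitutes it can be measured by the spectral radius, at an additive cost that is logarithmic in the heterogeneity of the agents. The same gains work locally under a budget, without the restriction to unit cost coefficients in \cite[Thm.~2]{source} (Theorem~\ref{thm:budget}). For directed networks we then show that randomization is indispensable, and that the quadratic dependence on the coupling strength is necessary up to a logarithm until the length reaches order $N$ (Theorem~\ref{thm:lower}).

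The short experiment has a price. The data are noise-free, as in \cite{source}, but they must be generated by the regulator's own probes, whose amplitudes grow quickly. The regulator needs prior bounds on the parameters, and our absolute constants are very large.

Several tools are borrowed. Separating successive probes by their amplitude is an idea of \cite{chenhazan}. It reduces the experiment to matrix-vector queries, a model studied in \cite{sun}. Our sampling step adapts precision sampling \cite{ako} and the perfect $L_1$ sampler of \cite{jw}. In particular, we use the randomized threshold of \cite{jw} and a Poisson version of its coordinate duplication. The spectral estimate uses the classical moment method; see, e.g., \cite{geman}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:protocol} gives the experiment and the main theorem, and Section~\ref{sec:budget} adds the budget. Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:case} treats a Cournot market, and Section~\ref{sec:conclusion} concludes.

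\textit{Notation and preliminaries}: The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix, which is its largest absolute row sum. Other $p$-norms and their induced norms are written $\|\cdot\|_p$. The spectral radius is $\varrho(\cdot)$, and a matrix is Schur if its spectral radius is below one. Absolute values and inequalities apply entrywise. The all-ones vector is $\one$ and the unit vectors are $e_m$. Logarithms are natural unless a base is shown. The letters $C,C_0,C_1,c$ denote positive absolute constants.

\section{Problem formulation}\label{sec:problem}
\subsection{Network games}
We use the model of \cite{source}. There are $N\ge2$ agents. Agent $n$ picks $x_n\in\R$, is subject to an intervention $u_n\in\R$, and earns
\begin{equation}\label{eq:utility}
U_n=-\tfrac12q_nx_n^2+x_n\Big(w_n\sum_{m}P_{nm}x_m+d_n+u_n\Big).
\end{equation}
Here $q_n>0$, $w_n\ne0$, $d_n\in\R$, $P_{nm}\in[0,1]$ and $P_{nn}=0$. Put $Q=\diag(q_n)$, $W=\diag(w_n)$ and $d=\col(d_n)$.

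\subsection{Best response dynamics}
In each round, all agents maximize \eqref{eq:utility} against the previous actions. With $D:=Q^{-1}$ and $G:=Q^{-1}WP$, this gives
\begin{equation}\label{eq:dynamics}
x(k+1)=Gx(k)+D\big(d+u(k)\big).
\end{equation}
No row of $G$ has entries of opposite signs. Hence
\begin{equation}\label{eq:sign}
|Gv|=|G|v\qquad\text{for all }v\ge0 .
\end{equation}

\begin{assumption}\label{as:strength}
The regulator knows a number $r\ge1$ and an integer $\nu\ge1$ with
\begin{equation}\label{eq:strength}
\big\||G|^\nu\big\|\le r^\nu .
\end{equation}
It also knows a number $R\ge1$ with $\|G\|\le R$ and $1/R\le q_n\le R$ for all $n$.
\end{assumption}

We call $r$ the coupling strength. The bound $R$ may be arbitrarily crude, since it affects the size of the probes and not their number.

\begin{remark}\label{rem:strength}
Condition \eqref{eq:strength} holds in each of the following cases.

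(a) $r\ge\|G\|$ and $\nu=1$.

(b) $r\ge2\|G\|_p$ for some $p\in[1,\infty]$, and $\nu=\lceil\log_2N\rceil$. Indeed, $|G|$ and $G$ differ by the signs of their rows, so they have the same $p$-norm. Thus $\||G|^\nu\|\le\||G|^\nu\one\|_p\le N\|G\|_p^\nu$.

(c) $P=P^\top$, all $w_n$ have the same sign, $r\ge2\varrho(G)$, and $\nu=\lceil\log_2(N\chi)\rceil$, where $\chi$ bounds the condition number of $\Lambda:=Q^{-1}|W|$. Here $|G|=\pm G$ is similar, through $\Lambda^{1/2}$, to a symmetric matrix. Thus $\||G|^\nu\|\le\sqrt{N\chi}\,\varrho(G)^\nu$.
\end{remark}

\subsection{Target action profile}
A target $x^*$ is an equilibrium of \eqref{eq:dynamics} exactly for the intervention $u^*=(Q-WP)x^*-d$. The regulator cannot compute $u^*$. Even if it could, holding $u=u^*$ would not stabilize $x^*$ unless $G$ is Schur.

\begin{problem}\label{prob}
Choose $u(0),\dots,u(T-1)$ causally, with $T$ as small as possible. From $x(0),\dots,x(T)$, construct a protocol that stabilizes $x^*$.
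\end{problem}

The game and the initial profile are fixed before the experiment starts. Success probabilities refer to the regulator's own randomization.

\section{Intervention protocol}\label{sec:protocol}
The PI protocol of \cite{source} is
\begin{equation}\label{eq:PI}
\begin{aligned}
z(k+1)&=z(k)+x^*-x(k),\\
u(k)&=K_xx(k)+K_zz(k).
\end{aligned}
\end{equation}
If $K_z$ is nonsingular, the closed loop has the unique equilibrium $(x^*,z^*)$, where $z^*=K_z^{-1}(u^*-K_xx^*)$. The deviation $\theta:=\col(x-x^*,z-z^*)$ obeys
\begin{equation}\label{eq:closed}
\theta(k+1)=\begin{bmatrix}G+DK_x&DK_z\\-I&I\end{bmatrix}\theta(k).
\end{equation}
We will cancel $G$ with a sparse random matrix $\hat G$. The error $G-\hat G$ need not be small in norm. It will be an average of independent, almost centered terms, and this makes its high powers small.

Fix $\delta\in(0,1/2]$ and put $\eta:=2^{-15}/r$. Let $J$ be the least integer with
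\begin{equation}\label{eq:beta}
\beta:=2\exp(-J/32)\le\eta/(240N^3).
\end{equation}
For a sufficiently large $C_1$, let
\begin{equation}\label{eq:L}
L:=\lceil C_1r^2\log(N/\delta)\rceil,\qquad \varepsilon:=\delta/(320LN^2).
\end{equation}
The design has four steps.

\textit{Step 1 (calibration and probes).}
Apply any $u(0)=u^\circ$. Put $\xi(k):=x(k)-x(0)$ and $\xi_1:=\xi(1)$, so that
\begin{equation}\label{eq:xi}
\xi(k+1)=G\xi(k)+\xi_1+D\big(u(k)-u^\circ\big).
\end{equation}
Pick $a_0>0$ with $a_0\ge R^2\|\xi_1\|/\eta$, apply $u(1)=u^\circ+a_0\one$, and set
\[
\hat D:=\diag\big(\xi(2)-\xi_1\big)/a_0 .
\]
All later rounds come in pairs. To \emph{probe} a vector $v$ at an even time $k\ge2$, let $b(k):=\max_{j\le k}\|\xi(j)\|$ and $a:=2R^2b(k)/\varepsilon$, and apply
\[
u(k)=u^\circ+a\hat D^{-1}v,\qquad u(k+1)=u^\circ .
\]
The response to the probe is $f(v):=(\xi(k+2)-\xi_1)/a$.

\textit{Step 2 (weights).}
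Starting from $\pi^0=\one$, use $\nu-1$ probes to compute
\[
\pi^j:=\one+|f(\pi^{j-1})|/(2r),\qquad j=1,\dots,\nu-1 .
\]
Set $\pi:=\pi^{\nu-1}\ge\one$ and $\Pi:=\diag(\pi)$. The vector $\pi$ is a measured and truncated Katz--Bonacich centrality.

\textit{Step 3 (sampling).}
Run $2L$ blocks of $J$ probes each. All random draws below are independent.

In a block, every agent receives a Poisson number of \emph{pulses}, with mean one. Pulse $i$ belongs to agent $m_i$. It has a height $t_i$ with density $t^{-2}$ on $[1,\infty)$, and a pattern $\sigma_i$ uniform on $\{-1,1\}^J$. Also draw a dummy height and pattern $(t_0,\sigma_0)$ with the same laws, and a threshold $\tau$ uniform on $[4/5,9/10]$. The dummy is not counted as a pulse. Form
\[
V:=\sum_it_ie_{m_i}\sigma_i^\top\in\R^{N\times J}
\]
and probe the columns of $\Pi V$. Arrange the responses in an $N\times J$ matrix, multiply it on the left by $\Pi^{-1}/(24r)$, and call the resulting rows $y_1^\top,\dots,y_N^\top$.

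On $\R^J$, write $\langle y,y'\rangle:=y^\top y'/J$ and $\rms{y}:=\langle y,y\rangle^{1/2}$. Define a score and a detector by
\[
g(\sigma,y):=\frac{\langle\sigma,y\rangle}{1+\rms{y}},\qquad
\phi:=\begin{cases}\sign g,&|g|>\tau,\\0,&|g|\le\tau .\end{cases}
\]
Call the block \emph{clean} if $|\langle\sigma_i,\sigma_j\rangle|\le1/4$ for all distinct pulses $i,j$. The block returns a vector $h$ and a matrix $H$ with entries
\begin{equation}\label{eq:hH}
\begin{aligned}
h_n&:=4\phi(\sigma_0,y_n+t_0\sigma_0/4),\\
H_{nm}&:=\sum_{i:\,m_i=m}\phi(\sigma_i,y_n),
\end{aligned}
\end{equation}
except that $H:=0$ if the block is not clean.

\textit{Step 4 (gains).}
With a superscript for the block number, put
\[
\hat\kappa_n:=\max\Big\{\frac1{60},\frac1L\sum_{l=1}^Lh_n^l\Big\},\quad
\hat\Gamma:=\frac{\diag(\hat\kappa)^{-1}}L\sum_{l=L+1}^{2L}H^l,
\]
and $\hat G:=24r\,\Pi\hat\Gamma\Pi^{-1}$. The gains are
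\begin{equation}\label{eq:gains}
K_x=-\hat D^{-1}(\hat G+I),\qquad K_z=\hat D^{-1}.
\end{equation}

We state the main result in the norm $\|\theta\|_\pi:=\|\diag(\Pi,\Pi)^{-1}\theta\|$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:strength} hold and let $\delta\in(0,1/2]$. From any initial profile, the experiment lasts
\[
T=2\nu+4LJ\le2\nu+Cr^2\log(rN)\log(N/\delta)
\]
rounds. With probability at least $1-\delta$, the protocol \eqref{eq:PI} with the gains \eqref{eq:gains} satisfies
\begin{equation}\label{eq:decay}
\|\theta(k)\|_\pi\le\frac{544N^2}{\delta}\,2^{-k}\|\theta(0)\|_\pi
\end{equation}
for all targets $x^*$, all $\theta(0)$ and all $k\ge0$, where time is counted from the start of the protocol. In particular, $(x^*,z^*)$ is then globally exponentially stable.
\end{theorem}

In cases (a) and (b) of Remark~\ref{rem:strength}, the term $2\nu$ is absorbed by the second term. The proof rests on three lemmas. The first shows that the trajectory supplies approximate products with a matrix that has small row sums. Define
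\[
B:=D\hat D^{-1},\qquad\Gamma:=\Pi^{-1}GB\,\Pi/(24r).
\]
These matrices do not depend on the random draws.

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{as:strength}, the following statements hold.

(a) $\|B^{-1}-I\|\le\eta$ and $\|B-I\|\le2\eta$.

(b) Every probe satisfies $\|f(v)-GBv\|\le\varepsilon$.

(c) $\|\Gamma\|\le1/4$. In every block, $y_n^\top$ differs from the $n$th row of $\Gamma V$ by at most $\varepsilon$ in each entry.

(d) If $\bar v\ge1$ bounds the norms of all probed vectors, then
\begin{equation}\label{eq:amplitude}
\|u(k)-u^\circ\|\le2Ra_0\,(7R^3\bar v/\varepsilon)^{T/2},\qquad k<T .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $\xi(2)-\xi_1=a_0D\one+G\xi_1$. Hence $|\hat D_{nn}-D_{nn}|\le R\|\xi_1\|/a_0\le\eta/R\le\eta D_{nn}$, which gives (a). It also shows that $\xi(2)\ne\xi_1$, so $b(k)>0$.

For a probe at time $k$, two applications of \eqref{eq:xi} give
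\[
\xi(k+2)-\xi_1=aGBv+G^2\xi(k)+G\xi_1 .
\]
The last two terms have total norm at most $2R^2b(k)=a\varepsilon$. This proves (b).

For (c), put $M:=|G|B/(2r)$ and $s^j:=\sum_{i=0}^jM^i\one$. Since $0\le M\le|G|/r$, condition \eqref{eq:strength} gives $M^\nu\one\le\one$. Therefore
\[
Ms^{\nu-1}=s^{\nu-1}-\one+M^\nu\one\le s^{\nu-1}.
\]
By \eqref{eq:sign} and (b), all entries of $\pi^j-M\pi^{j-1}$ lie in $[\frac12,\frac32]$. Induction yields
\begin{equation}\label{eq:pi}
\tfrac12s^j\le\pi^j\le\tfrac32s^j .
\end{equation}
It follows that $M\pi\le\frac32s^{\nu-1}\le3\pi$, that is, $|G|B\pi\le6r\pi$. This is equivalent to $\|\Gamma\|\le1/4$. The claim on $y_n$ follows from (b) and $\pi\ge\one$.

For (d), note that $b(2)\le2Ra_0$, $\|B\|\le2$ and $\|\hat D^{-1}\|\le2R$. During a probe at time $k$,
\begin{align*}
\|u(k)-u^\circ\|&\le4R^3\bar v\,b(k)/\varepsilon,\\
\|\xi(k+1)\|&\le(R+1)b(k)+2a\bar v\le6R^2\bar v\,b(k)/\varepsilon .
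\end{align*}
Hence $b(k+2)\le7R^3\bar v\,b(k)/\varepsilon$, and \eqref{eq:amplitude} follows by induction.
\end{proof}

We call a block \emph{ideal} if \eqref{eq:hH} is evaluated with the exact rows of $\Gamma V$, that is, with $y_n=\sum_i\Gamma_{nm_i}t_i\sigma_i$. The next lemma shows that such a block samples every row of $\Gamma$ with almost no bias, up to a factor that $h$ measures.

\begin{lemma}\label{lem:sample}
Let $\|\Gamma\|\le1/4$ and let \eqref{eq:beta} hold. For an ideal block, put $\kappa:=\E h$. Then $\|H\|\le1$, $\kappa\ge\one/60$, and
\[
\|\E H-\diag(\kappa)\Gamma\|\le2N^3\beta .
\]
\end{lemma}

\begin{proof}
Suppose that $\phi(\sigma_i,y_n)$ and $\phi(\sigma_j,y_n)$ are both nonzero for distinct pulses $i,j$. Up to sign, both patterns make an angle smaller than $\arccos(4/5)$ with $y_n$. Then $|\langle\sigma_i,\sigma_j\rangle|>7/25>1/4$, so the block is not clean. Thus a clean block detects at most one pulse per row, and $\|H\|\le1$.

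Fix $n$ and put $\psi(t):=\E\phi(\sigma_0,y_n+t\sigma_0)$ for $t\in\R$. Replacing $\sigma_0$ by $-\sigma_0$ shows that $\psi$ is odd. The law of $t_0$ gives
\begin{equation}\label{eq:kappa}
\kappa_n=\int_{1/4}^\infty\psi(t)\,t^{-2}\,dt .
\end{equation}

\textit{False detections.} Write $y_n=\alpha\sigma_0+y^\perp$ with $\alpha=\langle\sigma_0,y_n\rangle$. By Hoeffding's inequality, $|\alpha|\le\rms{y_n}/4$ with probability at least $1-\beta$. On this event,
\[
3|\alpha|\le\rms{y^\perp}\le\rms{y_n+t\sigma_0}\quad\text{for all }t .
\]
The score $g(\sigma_0,y_n+t\sigma_0)$ has numerator $\alpha+t$. It is therefore at least $-1/3$ if $t\ge0$, and it has modulus at most $7/12$ if $|t|\le1/4$. Consequently $|\psi(t)|\le\beta$ for $|t|\le1/4$. Moreover, for $t\ge0$ the detector returns $-1$ with probability at most $\beta$.

\textit{True detections.} The expected number of pulses with $|\Gamma_{nm_i}|t_i>1$ is $\sum_m|\Gamma_{nm}|\le1/4$. The patterns are independent and centered. Hence the contribution of the remaining pulses to $y_n$ has expected squared rms norm
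\[
\sum_{m:\,\Gamma_{nm}\neq0}\int_1^{1/|\Gamma_{nm}|}\Gamma_{nm}^2\,dt\le\frac14 .
\]
Two uses of Markov's inequality give $\Prob(\rms{y_n}\le1)\ge1/2$. On this event, the score is at least $(t-1)/(t+2)>9/10$ for $t>28$. Thus $\psi(t)\ge1/2-\beta$ for $t>28$, and $\psi(t)\ge-\beta$ for all $t\ge0$. By \eqref{eq:kappa} and \eqref{eq:beta},
\[
\kappa_n\ge1/56-4\beta\ge1/60 .
\]

\textit{The mean.} Let $H^\circ$ be the matrix in \eqref{eq:hH} without the rule for blocks that are not clean. The pulses form a Poisson process $\Phi$ with a finite intensity measure $\mu$. The Mecke equation \cite[Thm.~4.1]{last} states that
\[
\E\sum_{\omega\in\Phi}F(\omega,\Phi)=\int\E F(\omega,\Phi\cup\{\omega\})\,\mu(d\omega)
\]
for bounded measurable $F$. Adding a pulse $(m,t,\sigma)$ adds $\Gamma_{nm}t\sigma$ to $y_n$. Therefore
\[
\E H^\circ_{nm}=\int_1^\infty\psi(\Gamma_{nm}t)\frac{dt}{t^2}
=\Gamma_{nm}\int_{|\Gamma_{nm}|}^\infty\psi(t)\frac{dt}{t^2}
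\]
if $\Gamma_{nm}\ne0$, and $\E H^\circ_{nm}=\psi(0)=0$ otherwise. Compare this with \eqref{eq:kappa} and use $|\psi|\le\beta$ on $[0,1/4]$. We obtain $|\E H^\circ_{nm}-\kappa_n\Gamma_{nm}|\le\beta$.

The total number $p$ of pulses is Poisson with mean $N$, and $\|H^\circ\|\le p$. Given $p$, the block fails to be clean with probability at most $\binom p2\beta$. Hence
\[
\|\E H-\E H^\circ\|\le\beta\,\E\Big[p\binom p2\Big]=\beta\,\frac{N^3+2N^2}2\le N^3\beta .
\]
The total error is at most $N\beta+N^3\beta\le2N^3\beta$.
\end{proof}

All rows of $H$ come from the same probes and may be strongly dependent. The next lemma needs no independence inside a summand.

\begin{lemma}\label{lem:power}
Let $A=A_0+\frac1L\sum_{l=1}^LZ_l$ be a real $n\times n$ matrix. Suppose that $A_0$ is deterministic with $\|A_0\|\le1/8$, and that the $Z_l$ are independent with $\E Z_l=0$ and $\|Z_l\|\le b$. Let $\delta'\in(0,1)$ and $k_0:=\lceil\log_2(n^2/\delta')\rceil$. If $L\ge256b^2k_0$, then with probability at least $1-2\delta'$,
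\[
\|A^k\|\le(n^2/\delta')\,2^{-k}\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
Fix $1\le k\le k_0$ and expand $A^k$ into words in $A_0$ and $\bar Z:=\frac1L\sum_lZ_l$. Consider one entry of a word with $j$ factors $\bar Z$. It equals $L^{-j}\sum_{\ell}X_\ell$, where $\ell\in\{1,\dots,L\}^j$ records which summands are used, and $|X_\ell|\le8^{j-k}b^j$.

If an index $l$ occurs exactly once in the concatenation $(\ell,\ell')$, then $X_\ell X_{\ell'}$ is linear in $Z_l$ and has mean zero. We claim that at most $(4kL)^j$ concatenations remain. This is trivial for $k>L$, so let $k\le L$. A remaining concatenation has $p\le j$ distinct indices. The positions of the first occurrences can be chosen in at most $4^j$ ways. Each choice has at most $L^pk^{2j-p}\le(kL)^j$ completions, which proves the claim.

The entry therefore has $L^2$ norm at most $8^{j-k}(2b\sqrt{k/L})^j\le8^{-k}$. There are $2^k$ words, so each entry of $A^k$ has $L^2$ norm at most $4^{-k}$. Thus $\E\|A^k\|\le n^24^{-k}$. By Markov's inequality, each of the bounds
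\[
\|A^{k_0}\|\le2^{-k_0},\qquad\sum_{k=1}^{k_0}2^k\|A^k\|\le n^2/\delta'
\]
fails with probability at most $\delta'$. When both hold, divide $k$ by $k_0$ with remainder and use submultiplicativity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The experiment has two initial rounds and $\nu-1+2LJ$ probes. This gives the value of $T$, and the bound on $T$ follows from \eqref{eq:beta} and \eqref{eq:L}.

\textit{Reduction to ideal blocks.} The score is $2$-Lipschitz in $y$ for the rms norm. By Lemma~\ref{lem:probe}(c), every actual score is within $2\varepsilon$ of the ideal score $g$. The two detector outputs can differ only if $\big||g|-\tau\big|\le2\varepsilon$. This has probability at most $40\varepsilon$, given all pulses and dummies. Step~4 uses on average $LN+LN^2\le2LN^2$ outputs. So the actual and ideal gains coincide, except with probability $80\varepsilon LN^2=\delta/4$. From now on we analyze the ideal gains, for which the blocks are independent and identically distributed.

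\textit{Bias.} Since $|h_n|\le4$ and $\kappa_n\ge1/60$, Hoeffding's inequality gives
\[
\Prob\big(\|\hat\kappa-\kappa\|>\eta/30\big)\le2N\exp\Big(-\frac{L\eta^2}{32\cdot900}\Big)\le\frac\delta4
\]
for $C_1$ large enough. Condition on an outcome of the first $L$ blocks with $\|\hat\kappa-\kappa\|\le\eta/30$. Lemma~\ref{lem:sample} and \eqref{eq:beta} then give
\[
\|\E\hat\Gamma-\Gamma\|\le60\big(2N^3\beta+\tfrac14\|\hat\kappa-\kappa\|\big)\le\eta .
\]
The diagonal matrices $B$ and $\Pi$ commute, so
\[
\Delta:=\Pi^{-1}(G-B\hat G)\Pi=24r\big(\Gamma B^{-1}-B\hat\Gamma\big).
\]
Write the last bracket as $\Gamma(B^{-1}-I)+(I-B)\Gamma+B(\Gamma-\hat\Gamma)$. By Lemma~\ref{lem:probe},
\[
\|\E\Delta\|\le24r\big(\tfrac14\eta+\tfrac12\eta+2\eta\big)=66r\eta\le1/256 .
\]

\textit{Stability.} Put $\tilde x=x-x^*$ and $\tilde z=z-z^*$. With the gains \eqref{eq:gains}, the closed loop \eqref{eq:closed} reads
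\[
\tilde x^+=(G-B\hat G)\tilde x+B(\tilde z-\tilde x),\qquad\tilde z^+=\tilde z-\tilde x .
\]
In the coordinates $\theta':=\col\big(\Pi^{-1}\tilde x,\,16\Pi^{-1}(\tilde z-\tilde x)\big)$, its matrix is
\[
A=\begin{bmatrix}\Delta&B/16\\-16\Delta&I-B\end{bmatrix}.
\]
The bounds above give $\|\E A\|\le1/8$. Moreover, $A-\E A$ is the average of the $L$ independent centered matrices
\[
Z_l=\begin{bmatrix}-Y_l&0\\16Y_l&0\end{bmatrix},\quad Y_l=24rB\diag(\hat\kappa)^{-1}(H^l-\E H^l),
\]
for $L<l\le2L$. They satisfy $\|Z_l\|\le16\cdot24r\cdot2\cdot60\cdot2<10^5r$.

For $C_1$ large enough, Lemma~\ref{lem:power} applies with $n=2N$ and $\delta'=\delta/4$. Except with probability $\delta/2$, it gives $\|A^k\|\le16N^2\delta^{-1}2^{-k}$ for all $k$. Since $\|\theta'\|\le32\|\theta\|_\pi$ and $\|\theta\|_\pi\le\frac{17}{16}\|\theta'\|$, we obtain \eqref{eq:decay}. The three failure probabilities add up to $\delta$, and none of the events depends on $x^*$.
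\end{proof}

\begin{remark}
The gain $K_z$ is diagonal, and $K_x$ has at most $L+1$ nonzero entries per row, even for a complete network. Computing the gains takes $O(N^2T)$ arithmetic operations on average and involves no LMI.
\end{remark}

\begin{remark}\label{rem:price}
Theorem~\ref{thm:main} concerns the growth of $T$ with $N$ and $r$. We have not optimized the constants: the proof works with $C_1=10^{14}$. The amplitude bound \eqref{eq:amplitude} is exponential in $T$. For networks of practical size, the $N+1$ rounds of Lemma~\ref{lem:exact} below are the better choice.
\end{remark}

\section{Intervention with budget constraints}\label{sec:budget}
Suppose now that each $u_n$ must stay in $[u_{\min},u_{\max}]$. As in \cite{source}, we replace the second line of \eqref{eq:PI} by
\begin{equation}\label{eq:sat}
u(k)=\sat\big(K_xx(k)+K_zz(k)\big),
\end{equation}
where $\sat$ clips each entry to this interval. We make the same feasibility assumption as \cite{source}.

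\begin{assumption}\label{as:budget}
For every $n$, $\rho_n:=\min\{u_n^*-u_{\min},\,u_{\max}-u_n^*\}>0$.
\end{assumption}

\begin{theorem}\label{thm:budget}
Let Assumptions~\ref{as:strength} and~\ref{as:budget} hold, and use the experiment and gains of Theorem~\ref{thm:main}.

(a) With probability at least $1-\delta$, the equilibrium $(x^*,z^*)$ is locally exponentially stable under \eqref{eq:sat}, and \eqref{eq:decay} holds for every $\theta(0)$ in
\[
\mathcal R:=\Big\{\theta:\ \|\theta\|_\pi\le\frac{\delta}{10^6\,rN^2}\min_n\frac{\rho_n\hat D_{nn}}{\pi_n}\Big\}.
\]

(b) Suppose that $u^\circ$ lies strictly inside the budget and that the experiment starts at a Nash equilibrium for $u^\circ$. Then $a_0$ can be chosen from known quantities so that the whole experiment respects the budget. This choice does not change the gains.
\end{theorem}

\begin{proof}
Since $\|\hat\Gamma\|\le60$, we have $\|\Pi^{-1}\hat G\Pi\|\le1440r$. By \eqref{eq:gains},
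\[
\big|(K_xx+K_zz-u^*)_n\big|\le1442r\,\pi_n\hat D_{nn}^{-1}\|\theta\|_\pi .
\]
Work on the event of Theorem~\ref{thm:main}, and follow the unsaturated solution from a point of $\mathcal R$. Because $544\cdot1442<10^6$, the right-hand side stays below $\rho_n$ at all times. This solution therefore also solves the saturated system, which proves (a).

In (b) we have $\xi_1=0$, so every $a_0>0$ is allowed. By induction, $\xi(k)$ and $u(k)-u^\circ$ are proportional to $a_0$, while $\hat D$ and all responses do not depend on $a_0$. Draw all pulses in advance, and let $\bar t$ be the sum of their heights. By \eqref{eq:pi} and $\|M\|\le R$, we have $\|\pi^j\|\le2\nu R^\nu$. Thus $\bar v=2\nu R^\nu(1+\bar t)$ is admissible in Lemma~\ref{lem:probe}(d). Choose $a_0$ so that the right-hand side of \eqref{eq:amplitude} is smaller than the distance of $u^\circ$ from the budget limits.
\end{proof}

\begin{remark}
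Unlike \cite[Thm.~2]{source}, the design requires neither $Q=I$ nor a lower bound on $\rho_n$. Both results are local, and both treat the data as collected beforehand. We do not claim that $\mathcal R$ contains the ellipsoid obtained there, or that the experiment ends in $\mathcal R$.
\end{remark}

\section{Limits on the experiment length}\label{sec:limits}
By a \emph{design} we mean any measurable rule that chooses $T$ interventions causally, possibly at random, and then returns a linear time-invariant protocol. The protocol may have constant offsets and any finite order. The design \emph{succeeds} if the closed-loop matrix is Schur. For a fixed protocol and fixed $D$, the matrix $G$ enters the closed-loop matrix additively in its upper left block, as in \eqref{eq:closed}.

Let $\mathcal G(r)$ be the set of games with $Q=I$, $d=0$, $G\ge0$ and $\|G\|\le r$. They satisfy Assumption~\ref{as:strength} with $R=r$ and every $\nu$. Every nonnegative matrix $G$ with zero diagonal and $\|G\|\le r$ arises in this way, with $W=rI$ and $P=G/r$.

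\begin{theorem}\label{thm:lower}
Let $r\ge1$.

(a) Suppose that $T\le(1-6/r)\lfloor N/2\rfloor$. There is a game in $\mathcal G(r)$ such that, for each of its trajectories of $T$ rounds, no protocol stabilizes all games in $\mathcal G(r)$ consistent with that trajectory. In particular, no deterministic design succeeds on all of $\mathcal G(r)$.

(b) If a design succeeds with probability at least $1/2$ on every game in $\mathcal G(r)$, then
\[
T\ge c\min\{N,\ r^2/\log(2r)\}-1 .
\]
\end{theorem}

Part (a) also rules out a short experiment followed by a certificate that is valid for all consistent games, such as the LMI of \cite{source}.

Both parts use the instability measure $\mathcal M(A):=\sum_i\log\max\{1,|\lambda_i(A)|\}$, familiar from data-rate theorems \cite{nair}. It vanishes for Schur matrices. By Jensen's formula, it is the average of $\log|\det(I-\zeta A)|$ over the circle $|\zeta|=1$.

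\begin{lemma}\label{lem:mahler}
Let $A_0\in\R^{n\times n}$ and $U\in\R^{n\times p}$ be fixed. Let $Y\in\R^{n\times p}$ have independent columns, each with a symmetric log-concave law. Then
\[
\E\,\mathcal M(A_0+UY^\top)\ge\E\log|\det(Y^\top U)| .
\]
\end{lemma}

\begin{proof}
The polynomial $F(\zeta):=\det(I-\zeta A_0-\zeta UY^\top)$ is affine in each column of $Y$. Let $F_*(\zeta)$ be the part of $F(\zeta)$ that is linear in every column.

By Anderson's inequality \cite{anderson}, translating a symmetric log-concave random vector cannot increase its probability of lying in a symmetric convex set. Fix $\zeta$ and all columns but one, and apply this to discs in $\mathbb C$. It shows that deleting the terms that do not involve the remaining column makes the modulus stochastically smaller. Doing so for each column in turn gives $\E\log|F(\zeta)|\ge\E\log|F_*(\zeta)|$.

For small $\zeta$,
\[
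F(\zeta)=\det(I-\zeta A_0)\det\big(I_p-\zeta Y^\top(I-\zeta A_0)^{-1}U\big).
\]
Hence $F_*(\zeta)/(-\zeta)^p$ is a polynomial whose value at zero is $\det(Y^\top U)$. By Jensen's formula, the circle average of $\log|F_*|$ is at least $\log|\det(Y^\top U)|$. Finally, average the inequality of the previous paragraph over the circle. The integrals may be exchanged because the positive parts of the integrands are integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use disjoint sets $I_1,I_2$ of $s$ agents each. All entries of $G$ outside the blocks $I_1\times I_2$ and $I_2\times I_1$ are zero.

(a) Take $s=\lfloor N/2\rfloor$, and let $G_0$ have the entry $r/(2s)$ throughout both blocks. Fix a trajectory of $G_0$ and a protocol. For $i=1,2$, consider the polytope of vectors that are supported on $I_i$, have entries in $[-1,1]$, and are orthogonal to $x(0),\dots,x(T-1)$. A vertex $b_i$ has at least $s-T$ entries of modulus one, so $\|b_i\|_1\ge s-T\ge6s/r$. Put $a_i:=\sign b_i$ and
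\[
G(t):=G_0+\frac r{2s}\big(t_1a_1b_2^\top+t_2a_2b_1^\top\big),\qquad t\in[-1,1]^2 .
\]
Each $G(t)$ belongs to $\mathcal G(r)$ and produces the same trajectory.

Let $t$ be uniform on the square. Apply Lemma~\ref{lem:mahler} with $U=[a_1\ \ a_2]$ and $Y=\frac r{2s}[t_1b_2\ \ t_2b_1]$, padded with zeros for the states of the protocol. The matrix $Y^\top U$ is antidiagonal, and $|\det(Y^\top U)|\ge9|t_1t_2|$. The expected value of $\mathcal M$ is therefore at least $2\log3-2>0$. So the protocol fails to stabilize some $G(t)$.

(b) Let $K\ge1$ be an absolute constant, fixed below. Let $s$ be the largest even integer with
\[
s\le\min\big\{N/2,\ r^2/(8K^2\log(40r^4))\big\}.
\]
We may assume $s\ge2$, since otherwise the claim is trivial for small $c$. It suffices to show that $T>j:=s/2$. Suppose that $T\le j$.

Draw the $2s^2$ entries of the two blocks independently from the normal law with mean $r/(2s)$ and variance $K^2/s$. They all lie in $[0,r/s]$, except with probability at most $4s^2\exp(-r^2/(8K^2s))\le1/10$. Extend the design arbitrarily to data that come from outside $\mathcal G(r)$. It succeeds on this random game with probability at least $9/20$. We show that it succeeds with probability at most $1/10$.

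\textit{The conditional law.} Fix the design's randomization and condition on the data, which fixes the protocol. Let $O_i$ be the orthogonal projector of $\R^{I_i}$ onto the vectors orthogonal to the restrictions of $x(0),\dots,x(T-1)$. Its rank is at least $j$. Conditionally, the two blocks are distributed as fixed matrices plus
\[
Ks^{-1/2}X_1O_2\qquad\text{and}\qquad Ks^{-1/2}X_2O_1,
\]
where $X_1,X_2$ are independent standard Gaussian matrices. This follows by induction on the rounds. Each $x(k)$ is determined by the earlier observations. If $O$ is the current projector of a block, the next round reveals at most one new product $Xv$, with $v$ a unit vector in the range of $O$. This product is independent of $X(O-vv^\top)$.

The principal minors of order $j$ of $O_i$ add up to $\binom{\operatorname{rank}O_i}{j}\ge1$. Hence there is a set $S_i\subset I_i$ of size $j$ whose principal minor is at least $2^{-s}=4^{-j}$. Condition also on the rows of $X_i$ outside $S_i$. The closed-loop matrix $A$ now depends on $s$ independent Gaussian rows, that is, on $s^2$ standard Gaussian scalars.

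\textit{The mean of $\mathcal M(A)$.} Apply Lemma~\ref{lem:mahler}, where $U$ has the columns $e_n$ for $n\in S_1\cup S_2$, and the columns of $Y$ are the random parts of the corresponding rows. Then $Y^\top U$ is block antidiagonal with two $j\times j$ blocks. Each block has independent, identically distributed, centered Gaussian rows, whose covariance has determinant at least $(K^2/(4s))^j$.

The squared determinant of a standard Gaussian $j\times j$ matrix is distributed as a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. Since $\E\log\chi_i^2\ge\log i-2$, its expected logarithm is at least $j\log j-3j$. Therefore
\[
\E\,\mathcal M(A)\ge j\big(\log(K^2/8)-3\big).
\]

\textit{The variance of $\mathcal M(A)$.} For a standard Gaussian scalar $t$, we claim that
\[
C_0:=\sup_{\omega\in\mathbb C}\Var\big(\log|t+\omega|\big)<\infty .
\]
Put $Z:=|t+\omega|/(1+|\omega|)$, so that $Z\le1+|t|$. For $\lambda\le1/3$, the event $Z\le\lambda$ confines $t$ to an interval of length at most $2\lambda(1+|\omega|)$, on which $|t|\ge(2|\omega|-1)/3$. Its probability is therefore at most $C\lambda$, uniformly in $\omega$. This bounds $\E\log^2Z$ and proves the claim.

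Now vary one of the $s^2$ scalars and fix the others. Then $\det(I-\zeta A)$ is affine in that scalar. For all but finitely many $\zeta$, the logarithm of its modulus thus has variance at most $C_0$. By convexity of the variance, the same bound holds for the circle average $\mathcal M(A)$. The Efron--Stein inequality \cite[Thm.~3.1]{blm} bounds the total variance by the sum of the expected one-variable variances. Hence $\Var\mathcal M(A)\le C_0s^2=4C_0j^2$.

For a sufficiently large $K$, Chebyshev's inequality gives
\[
\Prob\big(\mathcal M(A)=0\big)\le\frac{4C_0}{(\log(K^2/8)-3)^2}\le\frac1{10}.
\]
This holds for every value of the conditioning, which gives the contradiction.
\end{proof}

\begin{remark}
The sign pattern of the game is essential in case (b) of Remark~\ref{rem:strength}. Repeat the last proof with mean zero and with $s$ the largest even integer not exceeding $N/2$. A standard Gaussian $s\times s$ matrix has expected spectral norm at most $2\sqrt s$. Hence $\|G\|_2\le40K$ with probability at least $9/10$. So if $P$ could have entries of both signs, randomized designs would need $N/4-1$ rounds under this constant bound on the spectral norm.
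\end{remark}

An elementary identification argument shows that the linear order in Theorem~\ref{thm:lower}(a) is correct. It does not need Assumption~\ref{as:strength}.

\begin{lemma}\label{lem:exact}
Fix any game, $x(0)$ and $u(0)$. For almost every choice of $u(1),\dots,u(N)$, the first $N+1$ rounds determine $G$ and $D$. The gains \eqref{eq:gains} with $\hat G=G$ and $\hat D=D$ then give $\theta(2)=0$ in \eqref{eq:closed}.
\end{lemma}

\begin{proof}
Let $\xi_{-n}$ denote $\xi$ without its $n$th entry. For $k=1,\dots,N$, the $n$th row of \eqref{eq:xi} gives $N$ linear equations in the $N$ unknowns $(G_{nm})_{m\ne n}$ and $D_{nn}$. The regressor matrix has the columns $\col(\xi_{-n}(k),u_n(k)-u_n(0))$. By \eqref{eq:xi}, an invertible row operation turns them into $\col(\xi_{-n}(k),\xi_n(k+1)-\xi_n(1))$.

The map from $(u(1),\dots,u(N))$ to $(\xi(2),\dots,\xi(N+1))$ is an affine bijection. So some inputs make the last row equal to $e_1^\top$ and the upper right block equal to $I_{N-1}$. The determinant is thus a nonzero polynomial in the inputs, for every $n$, and it vanishes only on a null set. With the exact gains, the matrix in \eqref{eq:closed} is $\big[\begin{smallmatrix}-I&I\\-I&I\end{smallmatrix}\big]$, whose square is zero.
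\end{proof}

Let $T^\star$ be the least length of a design that succeeds with probability at least $1/2$ on every game in $\mathcal G(r)$. Theorems~\ref{thm:main} and~\ref{thm:lower} and Lemma~\ref{lem:exact} determine it up to logarithmic factors:
\[
c\min\Big\{N,\frac{r^2}{\log(2r)}\Big\}\le T^\star+1\le C\min\{N,\,r^2\log^2(rN)\}.
\]

\section{Case study}\label{sec:case}
We illustrate the scaling analytically on Cournot competition with differentiated goods, whose payoffs have the form \eqref{eq:utility} with $w_n<0$ \cite{bramoulle,source}. Let $N\ge16$ be even, $q_n=1$, and $w_n=-w$ for a fixed $w>4$. Take $P=(P_1+P_2)/2$. The matrix $P_1$ is a perfect matching that pairs each firm with its closest rival. The matrix $P_2$ describes background competition. It is symmetric and nonnegative with zero diagonal, and it satisfies $\|P_2\|_2\le1$ and $\sum_{n,m}(P_2)_{nm}^2\le N/8$.

For example, $P_2$ may be the average of a star with weights $N^{-1/2}$ and a complete graph with arbitrary weights in $(0,1/N]$. Then all firms compete with each other, and there are $N(N-1)/2$ unknown weights. The row sum of the hub has order $\sqrt N$.

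The eigenvalues of $P_1/2$ are $\pm1/2$. By the Hoffman--Wielandt inequality, the ordered eigenvalues of $P$ differ from them by amounts whose squares add up to at most $N/32$. So at least $N/2$ eigenvalues of $P$ have modulus at least $1/4$, and $G=-wP$ has at least $N/2$ unstable modes. Bounds in terms of sparsity or of the number of unstable modes are thus at least linear in $N$, as is the requirement of \cite{source}.

On the other hand, $\|G\|_2\le w$, so Assumption~\ref{as:strength} holds with $r=2w$, $\nu=\lceil\log_2N\rceil$ and $R=wN$. With $\delta=1/N$, Theorem~\ref{thm:main} gives gains that steer this market to every target, with probability at least $1-1/N$, after an experiment of $O(\log^2N)$ rounds.

\section{Conclusion}\label{sec:conclusion}
For quadratic network games with a known bound on the coupling strength and noise-free observations, a randomized experiment of polylogarithmic length suffices to tune a stabilizing PI intervention. In the worst case over directed networks of fixed strength $r>6$, deterministic designs and data-based certificates need linearly many rounds. Open questions are the exact power of $\log N$, and whether comparably short experiments exist with moderate constants and probes of constant amplitude.

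\begin{thebibliography}{99}

\bibitem{ballester}
C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou, ``Who's who in networks. Wanted: The key player,'' \emph{Econometrica}, vol.~74, no.~5, pp. 1403--1417, 2006.

\bibitem{bramoulle}
Y.~Bramoull\'e, R.~Kranton, and M.~D'Amours, ``Strategic interaction and networks,'' \emph{American Economic Review}, vol.~104, no.~3, pp. 898--930, 2014.

\bibitem{parise}
F.~Parise and A.~Ozdaglar, ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' \emph{Games and Economic Behavior}, vol.~114, pp. 47--82, 2019.

\bibitem{galeotti}
A.~Galeotti, B.~Golub, and S.~Goyal, ``Targeting interventions in networks,'' \emph{Econometrica}, vol.~88, no.~6, pp. 2445--2471, 2020.

\bibitem{ratliff}
L.~J. Ratliff and T.~Fiez, ``Adaptive incentive design,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~8, pp. 3871--3878, 2021.

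\bibitem{maheshwari}
C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry, ``Adaptive incentive design with learning agents,'' arXiv:2405.16716, 2024.

\bibitem{shakarami}
M.~Shakarami, A.~Cherukuri, and N.~Monshizadeh, ``Dynamic interventions with limited knowledge in network games,'' \emph{IEEE Trans. Control Netw. Syst.}, 2023.

\bibitem{vasileiou}
G.~Vasileiou, L.~Zhang, and S.~Zhang, ``A no-regret framework for adaptive incentive design,'' arXiv:2606.02529, 2026.

\bibitem{source}
X.~Chen and N.~Monshizadeh, ``Data-driven dynamic intervention design in network games,'' arXiv:2409.11069, 2024.

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp. 909--924, 2020.

\bibitem{informativity}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp. 4753--4768, 2020.

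\bibitem{beyond}
H.~J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp. 319--324, 2022.

\bibitem{shakouri}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``Experiment design using prior knowledge on controllability and stabilizability,'' arXiv:2512.01876, 2025.

\bibitem{peregudin}
A.~Peregudin and N.~T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.

\bibitem{werner}
S.~W.~R. Werner and B.~Peherstorfer, ``On the sample complexity of stabilizing linear dynamical systems from data,'' arXiv:2203.00474, 2022.

\bibitem{hu}
Y.~Hu, A.~Wierman, and G.~Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' arXiv:2202.07187, 2022.

\bibitem{fattahi}
S.~Fattahi, N.~Matni, and S.~Sojoudi, ``Learning sparse dynamical systems from a single sample trajectory,'' arXiv:1904.09396, 2019.

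\bibitem{vu}
M.~Vu, A.~Y. Lokhov, and M.~Vuffray, ``Symmetric linear dynamical systems are learnable from few observations,'' arXiv:2512.05337, 2025.

\bibitem{chenhazan}
X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. Conf. Learning Theory}, 2021.

\bibitem{sun}
X.~Sun, D.~P. Woodruff, G.~Yang, and J.~Zhang, ``Querying a matrix through matrix-vector products,'' arXiv:1906.05736, 2019.

\bibitem{ako}
A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Streaming algorithms via precision sampling,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2011.

\bibitem{jw}
R.~Jayaram and D.~P. Woodruff, ``Perfect $L_p$ sampling in a data stream,'' arXiv:1808.05497, 2018.

\bibitem{geman}
S.~Geman, ``The spectral radius of large random matrices,'' \emph{Ann. Probab.}, vol.~14, no.~4, pp. 1318--1328, 1986.

\bibitem{last}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

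\bibitem{nair}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp. 413--436, 2004.

\bibitem{anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp. 170--176, 1955.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
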